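# One Output Identifies a Generic Rectified Gaussian Belief Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the law of a single scalar output can determine an entire rectified Gaussian belief network: the number of hidden units, the directed graph among them, and all weights and biases, up to renaming and rescaling of units. For every acyclic architecture and almost all weights, no other network with at most as many edges has the same output law. For fully connected layered architectures of any depth, with widths at least two and almost all weights, no other layered network of any size has it. As an application, suppose that one of $p$ outputs descends from all units of a fixed generic network and that the parameters obey a known bound. Then the covariance of the Gaussian output noise can be estimated entrywise at rate $\sqrt{\log p/n}$, with no rank, sparsity or incoherence condition on the other loadings. The constants depend on the network, and we do not claim computational efficiency.

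**Keywords:** Gaussian belief networks; identifiability; overcomplete latent variable models; iterated integrals; graphical models.

## 1 Formulation

Let the $n$ rows of a data matrix $\mathbf X$ be independent copies of a $p$-dimensional vector, generated through $L$ hidden layers of widths $p_1,\dots,p_L$:

$$
\mathbf X=\varphi(\mathbf H_1)\mathbf B_1+\mathbf E_x,\qquad \mathbf H_l=\varphi(\mathbf H_{l+1})\mathbf B_{l+1}+\mathbf F_l\quad(l<L),\qquad \mathbf H_L=\mathbf F_L. \tag{1.1}
$$

The noise terms are independent and Gaussian. The rows of $\mathbf F_l$ have a positive diagonal covariance, and those of $\mathbf E_x$ have covariance $\Sigma_x$. This is the belief network of Frey and Hinton (1999) with correlated output noise. Anonymous (n.d.) proposed it as a way to learn the sparse graph of $\Omega_x=\Sigma_x^{-1}$ under nonlinear confounding, and outlined a risk bound for a penalized variational estimator under conditions borrowed from Feng and Simon (2017). Such a bound says something about the true parameters only if the data determine them. We study that question for the rectifier $\varphi(z)=\max(z,0)$, the choice of Hinton and Ghahramani (1997).

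We allow biases and an arbitrary directed acyclic graph on a set $V$ of $N$ hidden units. The rectifier is homogeneous, so the hidden noise variances can be scaled to one. An observation is then

$$
h_v=c_v+\sum_{u\in V}w_{uv}\varphi(h_u)+\xi_v\quad(v\in V),\qquad x_j=a_j+\sum_{v\in V}b_{vj}\varphi(h_v)+\epsilon_j\quad(j\le p), \tag{1.2}
$$

with independent $\boldsymbol\xi\sim\mathcal N_N(\mathbf 0,\mathbf I)$ and $\boldsymbol\epsilon\sim\mathcal N_p(\mathbf 0,\Sigma_x)$. Write $\mathbf B=(b_{vj})$. Edges correspond to nonzero weights $w_{uv}$ and $b_{vj}$. Every hidden unit is required to have a directed path to an output, since other units have no effect on the data. A network is *layered* if its edges follow the pattern of (1.1). Two networks are *equivalent* if they differ by a renaming of hidden units.

A *scalar network* has $p=1$. We then call the output vertex $o$, put $w_{vo}=b_{v1}$, and write $\boldsymbol\theta=(\mathbf w,\mathbf c,a,\sigma^2)$, where $\sigma^2\ge0$ is the output noise variance.

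A network is *generic* if its edge weights are algebraically independent over $\mathbb Q$. On each graph this holds for Lebesgue almost all weights. It does not restrict the biases or $\Sigma_x$, so the zero biases of (1.1) are covered. We prove three results.

1. A generic scalar network is determined by its output law among all networks with at most as many edges. It is also determined among all networks of any size that satisfy an explicit nondegeneracy condition (Theorem 2.1).
2. A generic fully connected layered network with widths at least two is determined among all layered networks, whatever their depth, widths and weights. This holds for every $p\ge1$ (Theorem 2.6).
3. For a fixed hidden network and bounded parameters, one generic output that descends from all hidden units suffices to remove the confounding from all other outputs at rate $\sqrt{\log p/n}$ (Theorem 2.8).

The closest earlier results tie the latent dimension to the observed one. Kivva et al. (2022) identify piecewise affine generators under injectivity assumptions, with at most as many latent as observed variables. They consider identifiability unlikely beyond that range without stronger assumptions. Wu (2026) treats maps of $\mathbb R^d$ with invertible affine pieces. Lee and Gu (2025) identify binary hidden layers under graphical conditions that make each layer narrower than the one below. In our results the latent dimension is arbitrary and unknown, and the observed dimension is one.

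Fefferman (1994) and Grillo and Montúfar (2026) identify deterministic networks from their input–output map, whereas we observe no inputs. Anderson and Ghurye (1977) and Restrepo et al. (2015) study the recovery of Gaussian parameters from the law of a maximum or minimum. For Gaussian confounders, Chandrasekaran et al. (2012) recover $\Omega_x$ under incoherence conditions.

### 1.1 Objective function

Fix a bound $R$ on the absolute values of all parameters, and let $\|\cdot\|$ be the norm of complex $L^2[-1,1]$. Let $\psi_{\boldsymbol\theta}$ be the characteristic function of the output of a scalar network. Put

$$
\hat\psi(t)=\frac1n\sum_{i=1}^ne^{\mathrm itx_{i1}},\qquad \hat\chi_j(t)=\frac1n\sum_{i=1}^nx_{ij}e^{\mathrm itx_{i1}}.
$$

**Network step:** Let $\Theta_k$ consist of all scalar networks with at most $k$ edges and parameters bounded by $R$. Take the least $k$ for which $\min_{\boldsymbol\theta\in\Theta_k}\|\psi_{\boldsymbol\theta}-\hat\psi\|\le n^{-1/4}$, or $k=0$ if there is none. Let $\hat{\boldsymbol\theta}$ attain the minimum. This step uses only the first column of $\mathbf X$.

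**Loading step:** Define a linear map on $\mathbb R^{N+2}$ by

$$
\Lambda_{\boldsymbol\theta}(\beta_0,\boldsymbol\beta,\tau)(t)=\mathbb E_{\boldsymbol\theta}\Big[\Big(\beta_0+\sum_v\beta_v\varphi(h_v)+\mathrm it\tau\Big)e^{\mathrm itx_1}\Big].
$$

Since $\mathbb E[\epsilon_je^{\mathrm it\epsilon_1}]=\mathrm it\,\Sigma_{x,1j}\,\mathbb Ee^{\mathrm it\epsilon_1}$, we have

$$
\mathbb E[x_je^{\mathrm itx_1}]=\Lambda_{\boldsymbol\theta}(a_j,\mathbf B_{\cdot j},\Sigma_{x,1j})(t) \tag{1.3}
$$

whenever $x_1$ descends from all hidden units. We obtain $\hat{\mathbf B}_{\cdot j}$ by minimizing $\|\Lambda_{\hat{\boldsymbol\theta}}(\beta_0,\boldsymbol\beta,\tau)-\hat\chi_j\|$.

**Graph step:** Subtract $\hat{\mathbf B}^T\operatorname{Cov}_{\hat{\boldsymbol\theta}}(\varphi(\mathbf h))\hat{\mathbf B}$ from the sample covariance to get $\hat\Sigma_x$. Following Cai et al. (2011), let column $j$ of $\hat\Omega_x$ minimize $\|\boldsymbol\omega\|_1$ subject to $\|\hat\Sigma_x\boldsymbol\omega-\mathbf e_j\|_\infty\le\lambda$.

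## 2 Theoretical properties

Fix a scalar network and put $y=\sum_vw_{vo}\varphi(h_v)$. For $O\subseteq V$, define the linear Gaussian model

$$
h_v^O=c_v+\sum_{u\in O}w_{uv}h_u^O+\xi_v\quad(v\in V),\qquad y^O=\sum_{u\in O}w_{uo}h_u^O.
$$

The vector $\mathbf h^O$ has a nonsingular covariance. When $O$ is the set of positive units, $(\mathbf h,y)=(\mathbf h^O,y^O)$. For $Z\subseteq V$, write

$$
r(O,Z)=\operatorname{Var}(y^O\mid\mathbf h_Z^O),\qquad q(O)=r(O,\emptyset),\qquad r_Z=r(V,Z),\qquad\mathcal S=\{q(O):O\subseteq V\}.
$$

With the graph fixed, each $r(O,Z)$ is a rational function of the edge weights. It has rational coefficients and is defined at all real weights. We write $\equiv$ for equality of such functions.

**Condition 1.** Any two of the functions $r(O,Z)$ that agree at $\mathbf w$ agree identically.

This condition excludes finitely many algebraic hypersurfaces. Every generic network satisfies it.

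**Theorem 2.1.** *Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be scalar networks, on possibly different graphs, with the same output law. They are equivalent if either*

*(a) both satisfy Condition 1, or*

*(b) $\boldsymbol\theta$ is generic and $\boldsymbol\theta'$ has at most as many edges as $\boldsymbol\theta$.*

Some restriction on the weights is necessary. The identity

$$
\varphi(\xi_1)+2\varphi\big(\xi_2-\tfrac12\varphi(\xi_1)\big)=\max(0,\xi_1,2\xi_2)=2\varphi(\xi_2)+\varphi\big(\xi_1-2\varphi(\xi_2)\big)
$$

exhibits two inequivalent networks with three edges and the same output.

*Proof of Theorem 2.1.* We expand $M(t)=\mathbb Ee^{ty}$ in linearly independent iterated integrals. The expansion isolates the event that all units are positive. From that event we recover the correlations in the linear model $(\mathbf h^V,y^V)$, and then the network.

**Part I: Expanding the moment generating function.** A *letter* is a polynomial $Q(t)=\mu t+st^2/2$, with mean $\mu\in\mathbb R$ and variance $s\ge0$. A *word* is a nonempty finite sequence $W$ of letters with strictly decreasing variances. Let $Q_W$ be its first letter and $W^-$ the remaining sequence. Define

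$$
J_{(Q)}=e^Q,\qquad J_W(t)=e^{Q_W(t)}\int_0^te^{-Q_W(z)}J_{W^-}(z)\,dz\quad\text{for longer words.}
$$

With $\partial=d/dt$ and $J_\emptyset=0$, we have $\partial J_W=(\partial Q_W)J_W+J_{W^-}$.

**Lemma 2.2.** *The functions $J_W$ are linearly independent over the rational functions of $t$.*

*Proof of Lemma 2.2.* We adapt the minimal-relation argument of Deneufchâtel et al. (2011). Among nontrivial relations $\sum f_WJ_W=0$, choose one with the least maximal word length $k$, and then with the fewest words of length $k$. Normalize so that $f_{W_0}=1$ for one such word, with first letter $Q_0$.

Applying $\partial-(\partial Q_0)$ removes $W_0$ and introduces no new word of length $k$. By minimality the resulting relation is trivial, so for every $W$,

$$
\partial f_W+(\partial Q_W-\partial Q_0)f_W+\sum_{U:\,U^-=W}f_U=0. \tag{2.1}
$$

Suppose $W$ has length $k$ and $f_W\ne0$. Then $\partial f_W/f_W$ is the polynomial $\partial Q_0-\partial Q_W$. It also tends to zero at infinity, so $Q_W=Q_0$. For $k=1$ this leaves the impossible relation $e^{Q_0}=0$.

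For $k>1$, take $W=W_0^-$. Only $U=W_0$ contributes to (2.1), so $\partial f_W+\ell f_W=-1$ for a polynomial $\ell$ of degree exactly one. A pole of $f_W$ would produce a pole of higher order on the left, so $f_W$ is a polynomial. The left side is then zero or of positive degree, a contradiction. □

Let $\mathcal J$ be the real span of the $J_W$. By Lemma 2.2 we can define linear operators on $\mathcal J$ by

$$
\mathsf DJ_W=J_{W^-},\qquad \mathsf P_sJ_W=\mathbb I(Q_W\text{ has variance }s)\,J_W.
$$

These operators act on functions and do not depend on any network.

Let $f_O$ be the density of $\mathbf h^O$. Put $\eta_v=1$ for $v\in O$ and $\eta_v=-1$ otherwise. Define the orthant face $F_{O,Z}=\{\mathbf h:\mathbf h_Z=\mathbf 0,\ \eta_vh_v>0\text{ for }v\notin Z\}$ and the positive function

$$
I_{O,Z}(t)=\int_{F_{O,Z}}e^{ty^O}f_O\,d\mathbf h_{V\setminus Z}.
$$

Thus $M=\sum_OI_{O,\emptyset}$. The next lemma is a reduction to faces of the kind used by Plackett (1954), Aomoto (1977) and Koyama (2013).

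**Lemma 2.3.** *Let $Q$ be the letter with mean $\mathbb E[y^O\mid\mathbf h^O_Z=\mathbf 0]$ and variance $r(O,Z)$. Then $I_{O,Z}$ is a linear combination of functions $J_W$ with $Q_W=Q$, and*

$$
\mathsf DI_{O,Z}=\sum_{v\notin Z}\eta_v\operatorname{Cov}(y^O,h_v^O\mid\mathbf h_Z^O)\,I_{O,Z\cup\{v\}}. \tag{2.2}
$$

*Proof of Lemma 2.3.* A Gaussian density $f$ with mean $\mathbf m$ and covariance $\mathbf K$ satisfies $(\mathbf h-\mathbf m)f=-\mathbf K\nabla f$. Apply this to the conditional density given $\mathbf h_Z^O=\mathbf 0$, and integrate by parts in each coordinate. For any affine function $T$ of $\mathbf h^O$ we get

$$
\int_{F_{O,Z}}Te^{ty^O}f_O=\{\mathbb ET+t\operatorname{Cov}(T,y^O)\}I_{O,Z}+\sum_{v\notin Z}\eta_v\operatorname{Cov}(T,h_v^O)I_{O,Z\cup\{v\}}, \tag{2.3}
$$

where all moments are conditional on $\mathbf h_Z^O=\mathbf 0$. Take $T=y^O$ and let $H$ be the right side of (2.2). Then $\partial I_{O,Z}=(\partial Q)I_{O,Z}+H$, so

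$$
I_{O,Z}(t)=I_{O,Z}(0)e^{Q(t)}+e^{Q(t)}\int_0^te^{-Q}H.
$$

The term of $H$ indexed by $v$ is nonzero exactly when $r(O,Z\cup\{v\})<r(O,Z)$. Downward induction on $|Z|$ proves both claims. □

In particular, for every network,

$$
\mathsf P_sM=\sum_{O:\,q(O)=s}I_{O,\emptyset}. \tag{2.4}
$$

The terms are positive, so $M$ determines $\mathcal S$.

The output law in turn determines $M$. Indeed, $y$ has an atom at zero and is otherwise absolutely continuous, so its characteristic function has a positive limit at infinity. Hence $\sigma^2=-2\lim_{t\to\infty}t^{-2}\log|\psi_{\boldsymbol\theta}(t)|$. Dividing out the noise gives the law of $a+y$, whose only atom is $a$.

**Part II: Identities among conditional variances.** The *active part* of $O$ is the set of its units that have a directed path to $o$ within $O$. A set is *rooted* if it equals its active part. For a rooted set $A$ and $v\in A$, let $g_v(A)$ be the sum, over paths from $v$ to $o$ within $A$, of the products of their weights. If $O$ has active part $A$, then

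$$
y^O=\sum_{v\in A}g_v(A)(c_v+\xi_v),\qquad q(O)\equiv q(A)\equiv\sum_{v\in A}g_v(A)^2.
$$

For an ordering $v_1,\dots,v_N$ of $V$, put $Z_j=\{v_1,\dots,v_j\}$ and $A_j=V\setminus Z_j$. Call the ordering *topological* if all edges point from earlier to later units. In that case $A_j$ is rooted and $g_v(A_j)=g_v(V)$ for $v\in A_j$. Conditioning on $\mathbf h^V_{Z_j}$ is then the same as conditioning on $\boldsymbol\xi_{Z_j}$, so

$$
r_{Z_j}\equiv q(A_j),\qquad q(A_{j-1})-q(A_j)\equiv g_{v_j}(V)^2. \tag{2.5}
$$

**Lemma 2.4.** *The following hold on every graph.*

*(a) The function $r(O,Z)$ does not depend on the weights leaving $Z$. For rooted $A$, the function $q(A)$ depends on the weights leaving $v$ if and only if $v\in A$. If $\tilde A$ is also rooted and $q(\tilde A)\le q(A)$ at all weights, then $\tilde A\subseteq A$.*

*(b) If $r_Z\equiv r_{\tilde Z}$, then $r_Z\equiv r_{Z\cup\tilde Z}\equiv r_{Z\cap\tilde Z}$.*

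*(c) An ordering is topological if and only if $r_{Z_0},\dots,r_{Z_N}$ are distinct functions, each of the form $q(A)$.*

*Proof of Lemma 2.4.* (a) On $\mathbf h_Z=\mathbf 0$, neither $f_O$ nor $y^O$ involves a weight leaving $Z$. The second claim holds because the path expansion of $q(A)$ has nonnegative coefficients. For the third, suppose $v\in\tilde A\setminus A$. Put weight one on a path from $v$ to $o$ within $\tilde A$, and zero elsewhere. Then $q(\tilde A)$ is the number of hidden units on the path, and $q(A)$ is smaller.

(b) Let $v\in\tilde Z\setminus Z$. Start from positive weights, and multiply those leaving $v$ by $\zeta\in\mathbb R$. For $\boldsymbol\beta\in\mathbb R^Z$,

$$
y^V-\boldsymbol\beta^T\mathbf h_Z^V=U_{\boldsymbol\beta}+\zeta\,k_{\boldsymbol\beta}\,h_v^V.
$$

Here $U_{\boldsymbol\beta}$ and $h_v^V$ do not depend on $\zeta$, and $k_{\boldsymbol\beta}$ is affine in $\boldsymbol\beta$ with $k_{\mathbf 0}=g_v(V)>0$. Since $k_{\boldsymbol\beta}\neq0$ on a dense set,

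$$
\inf_\zeta r_Z=\inf_{\boldsymbol\beta,\,z\in\mathbb R}\operatorname{Var}(U_{\boldsymbol\beta}+zh_v^V)=r_{Z\cup\{v\}}.
$$

By (a), the function $r_Z\equiv r_{\tilde Z}$ does not depend on $\zeta$. Thus $r_Z=r_{Z\cup\{v\}}$ on an open set of weights, and hence identically.

The residual of $y^V$ given $\mathbf h^V_Z$ is therefore uncorrelated with every $h_v^V$, $v\in\tilde Z$. By symmetry, the regressions of $y^V$ on $Z$, on $\tilde Z$ and on $Z\cup\tilde Z$ coincide. As $\mathbf h^V$ is nonsingular, this common regression uses only coordinates in $Z\cap\tilde Z$.

(c) Necessity follows from (2.5). Conversely, suppose $r_{Z_j}\equiv q(\tilde A_j)$ for distinct rooted sets $\tilde A_j$. Conditioning reduces variance, so (a) gives $\tilde A_0\supsetneq\dots\supsetneq\tilde A_N$ and $|\tilde A_j|=N-j$. Also $\tilde A_j\cap Z_j=\emptyset$ by (a), so $\tilde A_j=A_j$.

Suppose there is an edge $u\to v$ with $u\in A_j$ and $v\in Z_j$. Put weight one on this edge and on a path from $u$ to $o$ within $A_j$, and zero elsewhere. Then $q(A_j)=\operatorname{Var}(y^V)$ and $\operatorname{Cov}(y^V,h_v^V)=1$. This gives $r_{Z_j}<q(A_j)$, a contradiction. □

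**Part III: Reconstructing the network.** Assume Condition 1. Then distinct rooted sets have distinct values of $q$, and $g_v(V)\ne0$ for all $v$ by (2.5). We give a procedure that uses only $M$ and returns the network up to renaming. This proves (a).

By Lemma 2.4(b), two different units $u,v\notin Z$ can satisfy $r_{Z\cup\{u\}}=r_{Z\cup\{v\}}$ only if this value is $r_Z$. Hence no cancellation occurs in (2.2) for $O=V$:

$$
\mathsf P_s\mathsf DI_{V,Z}=\operatorname{Cov}(y^V,h_v^V\mid\mathbf h_Z^V)\,I_{V,Z\cup\{v\}}\ne0\qquad\text{if }s=r_{Z\cup\{v\}}<r_Z, \tag{2.6}
$$

and the left side vanishes for all other $s$. A positive multiple of $I_{V,Z}$ thus reveals these values of $s$. For each of them it also reveals the sign of the covariance and a positive multiple of $I_{V,Z\cup\{v\}}$.

*Step 1: the event that all units are positive.* Consider sequences $s_0,\dots,s_k\in\mathcal S$ with

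$$
\mathsf P_{s_k}\mathsf D\cdots\mathsf P_{s_1}\mathsf D\,\mathsf P_{s_0}M\ne0.
$$

By (2.2) and (2.4), such a sequence is strictly decreasing, and $s_j=r(O,\tilde Z_j)$ for some $O$ and increasing sets $\tilde Z_j$. Condition 1 gives $r(O,\tilde Z_j)\equiv q(\tilde A_j)$ for rooted sets $\tilde A_j$, which strictly decrease by Lemma 2.4(a). So $k\le N$, and $k=N$ forces $s_0=q(V)$.

A topological ordering attains $k=N$, by (2.5) and (2.6). The longest sequences therefore determine $N$, $q(V)$ and $I_{V,\emptyset}=\mathsf P_{q(V)}M$.

*Step 2: correlations.* By Lemma 2.4(a) and Condition 1, $r_{\{v\}}<r_\emptyset$ for every $v$. We name the units by the distinct numbers $r_{\{v\}}$. From (2.6) we obtain, with its sign,

$$
\alpha_v=\frac{\operatorname{Cov}(y^V,h_v^V)}{\operatorname{sd}(h_v^V)}=\pm\sqrt{r_\emptyset-r_{\{v\}}}.
$$

A second use of (2.6) gives each unlabelled set $\mathcal L_u=\{r_{\{u,z\}}:z\in V\}$. By Lemma 2.4(b), an element $r_{\{u,z\}}=r_{\{v,\tilde z\}}$ of $\mathcal L_u\cap\mathcal L_v$ equals $r_{\{u,v,z,\tilde z\}}\le r_{\{u,v\}}$. Hence

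$$
r_{\{u,v\}}=\max(\mathcal L_u\cap\mathcal L_v).
$$

For $u\ne v$ we can now read off

$$
\alpha_{v|u}=\frac{\operatorname{Cov}(y^V,h_v^V\mid h_u^V)}{\operatorname{sd}(h_v^V\mid h_u^V)}=\pm\sqrt{r_{\{u\}}-r_{\{u,v\}}},
$$

since (2.6) supplies the sign whenever this number is nonzero.

Let $\rho$ be the correlation of $h_u^V$ and $h_v^V$. Then $\alpha_{v|u}=(\alpha_v-\rho\alpha_u)/\sqrt{1-\rho^2}$, and symmetrically for $\alpha_{u|v}$. Therefore

$$
\alpha_u\alpha_v-\alpha_{v|u}\alpha_{u|v}=\rho\,\frac{\alpha_u^2+\alpha_v^2-2\rho\alpha_u\alpha_v}{1-\rho^2}=\rho\,(r_\emptyset-r_{\{u,v\}}).
$$

The last factor is positive, so $\rho$ is determined. We now know the joint covariance of $y^V$ and the standardized variables $h_v^V/\operatorname{sd}(h_v^V)$.

*Step 3: edges and weights.* This covariance gives every $r_Z$. Since $\mathcal S$ is known, Lemma 2.4(c) and Condition 1 identify the topological orderings. Fix one, and regress each standardized variable on its predecessors. The residual is $\xi_v/\operatorname{sd}(h_v^V)$, so its variance gives $\operatorname{sd}(h_v^V)$. After rescaling, the regression coefficients are the $w_{uv}$. Regressing $y^V$ on $\mathbf h^V$ gives the $w_{vo}$.

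*Step 4: biases.* For rooted $A$, every word in the nonzero function $\mathsf P_{q(A)}M$ begins with a letter of mean $\mu_A=\sum_{v\in A}g_v(A)c_v$. The biases follow from

$$
\mu_{A_{j-1}}-\mu_{A_j}=g_{v_j}(V)c_{v_j}. \tag{2.7}
$$

**Part IV: Networks with no more edges.** Fix a topological ordering for $\boldsymbol\theta$. For $1\le j\le k\le N$, put $\gamma_{jk}=w_{v_jo}+\sum_{i>k}w_{v_jv_i}g_{v_i}(V)$. Then $\gamma_{kk}=g_{v_k}(V)\neq0$, and

$$
\gamma_{jk}^2\equiv q(A_k\cup\{v_j\})-q(A_k),\qquad w_{v_jo}=\gamma_{jN},\qquad w_{v_jv_k}=\frac{\gamma_{j,k-1}-\gamma_{jk}}{\gamma_{kk}}\quad(j<k). \tag{2.8}
$$

So every weight of $\boldsymbol\theta$ is algebraic over $\mathbb Q(\mathcal S)$. By Part I, $\mathcal S=\mathcal S'\subset\mathbb Q(\mathbf w')$. If $\boldsymbol\theta$ is generic with $m$ edges, the field $\mathbb Q(\mathbf w')$ therefore has transcendence degree at least $m$. Under (b) it is generated by at most $m$ weights, so these weights are algebraically independent. Thus $\boldsymbol\theta'$ is generic, and (a) applies. □

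The same expansion shows that the parameters are also determined to first order.

**Lemma 2.5.** *Under Condition 1, the map $\Lambda_{\boldsymbol\theta}$ is injective. With the graph fixed, the map from parameters to $\psi\in L^2[-1,1]$ is differentiable at $\boldsymbol\theta$, with injective derivative.*

*Proof of Lemma 2.5.* Let $T$ be a random variable that equals an affine function $T^O$ of $\boldsymbol\xi$ whenever $O$ is the set of positive units. Suppose that for some $\tau\in\mathbb R$,

$$
\mathbb E[Te^{ty}]+\tau tM(t)=0\quad\text{for all }t. \tag{2.9}
$$

By (2.3), the left side is $t\sum_O\{\operatorname{Cov}(T^O,y^O)+\tau\}I_{O,\emptyset}$ plus an element of $\mathcal J$. Lemma 2.2 gives $\mathcal J\cap t\mathcal J=\{0\}$, so the sum vanishes. Applying $\mathsf P_{q(A)}$ yields, for each rooted $A$,

$$
\sum_{O\text{ with active part }A}\{\operatorname{Cov}(T^O,y^O)+\tau\}I_{O,\emptyset}=0. \tag{2.10}
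$$

Suppose $\Lambda_{\boldsymbol\theta}(\beta_0,\boldsymbol\beta,\tau)=0$. Dividing out the output bias and noise and continuing analytically gives (2.9) with $T=\beta_0+\sum_v\beta_v\varphi(h_v)$. Let $\tilde g_v$ be the coefficient of $\xi_v$ in $T^V$, and take $A=A_j$ for a topological ordering. All hidden descendants of $v\in A_j$ lie in $A_j$, so $\xi_v$ has coefficient $\tilde g_v$ in each $T^O$ appearing in (2.10). Thus $\tau+\sum_{v\in A_j}\tilde g_vg_v(V)=0$ for $0\le j\le N$. It follows that $\tau=0$ and all $\tilde g_v=0$. Hence $\boldsymbol\beta=\mathbf 0$, and then $\beta_0=0$.

For fixed $\boldsymbol\xi$, the variable $y$ is Lipschitz in the parameters on bounded sets, with constant $C(1+\|\boldsymbol\xi\|_2)$. For almost every $\boldsymbol\xi$ it is smooth at $\boldsymbol\theta$. Dominated convergence gives differentiability of $\psi$.

Let dots denote derivatives in a direction with $\dot\psi=0$. Then (2.9) holds with $T=\dot a+\dot y$ and $2\tau$ equal to the derivative of $\sigma^2$. Here $\operatorname{Cov}(T^O,y^O)=\dot q(A)/2$. Taking $A=\emptyset$ in (2.10) gives $\tau=0$, and then $\dot q(A)=0$ for all $A$.

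By (2.8), $\gamma_{jk}\dot\gamma_{jk}=0$. Under Condition 1, $\gamma_{jk}$ vanishes at $\mathbf w$ only if it vanishes identically. So all $\dot\gamma_{jk}=0$, and $\dot{\mathbf w}=\mathbf 0$. Now (2.9) reads $\sum_A(\dot a+\dot\mu_A)\mathsf P_{q(A)}M=0$. This gives $\dot a=0$ and $\dot\mu_A=0$ for all $A$, so $\dot{\mathbf c}=\mathbf 0$ by (2.7). □

Theorem 2.1 does not exclude a larger network with exceptional weights, and we leave that possibility open for general graphs. Within the layered model we can exclude it as follows.

**Theorem 2.6.** *Consider a generic fully connected layered network with $p\ge1$ outputs, $L\ge1$ hidden layers and widths $p_1,\dots,p_L\ge2$. Its biases and $\Sigma_x\succeq0$ are arbitrary. Every layered network with the same output law, of any depth and widths and with any weights, is equivalent to it.*

*Proof of Theorem 2.6.* Primes refer to the second network, and $V_l$ denotes layer $l$. We take $p=1$ in Parts I and II.

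**Part I: Comparing the first layers.** Let $T_+\subseteq V_1$ consist of the $k$ units with positive output weight, and suppose $k\ge1$. In each network consider the event $\mathcal T$ that the set $O$ of positive units has variance equal to the number $q(T_+)$. By (2.4), the law of $y$ restricted to $\mathcal T$ is the same in both networks.

In the first network, $\mathcal T$ is the event that the active part is $T_+$. So $y>0$ on $\mathcal T$. Given the higher layers, the first-layer units are independent with bounded densities, so $P(\mathcal T,\,y\le u)\le Cu^k$.

In the second network, choose a set $O'$ with $q'(O')=q(T_+)$. The vector $\mathbf h'$ has a positive continuous density. Hence $O'$ contains no first-layer unit with negative output weight. If it contains $k'$ first-layer units, then $P(\mathcal T,\,y'\le u)\ge cu^{k'}$ for small $u>0$. Thus $k'\ge k$. The same argument for negative weights gives $p_1'\ge p_1$.

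**Part II: Comparing the architectures.**

**Lemma 2.7.** *Let a generic scalar network be fully connected and layered, with widths at least two. Any layered scalar network with $\mathcal S'=\mathcal S$ and $p_1'\ge p_1$ is fully connected and has the same depth and widths.*

*Proof of Lemma 2.7.* Write $b_j=w_{jo}$ for $j\in V_1$. For $U\subseteq V\setminus V_1$, let $\mathbf K(U)$ be the covariance of $(h_j^U)_{j\in V_1}$, and put $\Gamma_{ij}(U)=b_ib_jK_{ij}(U)$. In both networks,

$$
q(T\cup U)=\sum_{i,j\in T}\Gamma_{ij}(U)\quad(T\subseteq V_1),\qquad \Gamma(U)=\Gamma(\emptyset)+\sum_{v\in U}\mathbf z_v\mathbf z_v^T. \tag{2.11}
$$

Here $\mathbf z_v$ is the coefficient of $\xi_v$ in $(b_jh_j^U)_j$. It depends on $U$ only through the layers below $v$. For $v\in V_2$ it is the nonzero vector $(b_jw_{vj})_j$.

In the first network, call $U$ *admissible* if $V_1\cup U$ is rooted. The nonempty rooted sets are the unions $T\cup U$ with $\emptyset\ne T\subseteq V_1$ and $U$ admissible. For nonempty admissible $U$, every entry of $\mathbf K(U)-\mathbf I$ is a nonzero polynomial that does not involve the $b_j$. Each diagonal entry $K_{jj}(U)$ determines the admissible set $U$, by Lemma 2.4(a) with unit $j$ as the output.

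By genericity, $\mathbb Q[\mathbf w]\subset\mathbb R$ is a polynomial ring. Identities among its elements therefore survive any substitution of weights. Since $\mathcal S'=\mathcal S$, (2.11) shows that all entries of every $\Gamma'(U')$ lie in this ring. Let $\pi_k$ be the substitution that sets $b_k=1$ and all other weights to zero. It sends $q(T\cup U)$ to $\mathbb I(k\in T)$.

*Step 1: the first layer.* For $j\in V_1'$, write $b_j'^2=q(T_j\cup U_j)$ with $T_j\ne\emptyset$ and $U_j$ admissible. The sum of these numbers lies in $\mathcal S$. Applying each $\pi_k$ shows that the $T_j$ are disjoint. Since $p_1'\ge p_1$, we get $p_1'=p_1$ and may rename units so that $T_j=\{j\}$.

Now $\sum_jb_j^2K_{jj}(U_j)=q(V_1\cup U)$ for an admissible $U$. The left side has no term in $b_ib_j$ with $i\ne j$. As $p_1\ge2$, this forces $U=\emptyset$, and then all $U_j=\emptyset$. Thus $\Gamma'(\emptyset)=\Gamma(\emptyset)$.

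*Step 2: every $\Gamma'(U')$ equals $\Gamma(U)$ for an admissible $U$.* We use induction on $|U'|$. Removing a unit from the highest layer met by $U'$ gives $\Gamma'(U')=\Gamma(U_0)+\Delta$, with $U_0$ admissible and $\operatorname{rank}\Delta\le1$. For nonempty $T\subseteq V_1$, write

$$
\sum_{i,j\in T}\Gamma'_{ij}(U')=q(F(T)\cup U_T),
$$

with $F(T)\subseteq V_1$ and $U_T$ admissible. The left side is positive, so $F(T)\ne\emptyset$.

The substitution $\pi_k$ turns $\Delta$ into a real symmetric matrix of rank at most one. Hence

$$
\mathbb I(k\in F(T))-\mathbb I(k\in T)=\pm\Big(\sum_{j\in T}d_j\Big)^2,
$$

where the vector $\mathbf d$ and the sign do not depend on $T$. With the plus sign, both sides vanish whenever $k\in T$, which forces $\mathbf d=\mathbf 0$. In either case the left side is nonpositive. So $F(T)\subseteq T$, and $F(\{j\})=\{j\}$. Taking $T=\{j\}$ now gives $d_j=0$ for all $j$. Therefore $F(T)=T$.

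For $i\ne j$, substitute $b_j=0$. Then $\Delta_{jj}$ becomes zero, while $2\Delta_{ij}$ becomes $b_i^2\{K_{ii}(U_{\{i,j\}})-K_{ii}(U_{\{i\}})\}$. Since $\Delta_{ij}^2=\Delta_{ii}\Delta_{jj}$, we obtain $U_{\{i,j\}}=U_{\{i\}}$. By symmetry all these sets equal a single $U$, and $\Gamma'(U')=\Gamma(U)$.

Every admissible $U$ arises in this way, because $q(V_1\cup U)\in\mathcal S'$ and distinct rooted sets have distinct variances.

*Step 3: passing to the next layer.* For $v'\in V_2'$, we have $\Gamma'(\{v'\})=\Gamma(U)$ with $U\ne\emptyset$. If $L=1$ this is impossible, so $L'=1$ and we are done. Otherwise all diagonal entries of $\Gamma(U)-\Gamma(\emptyset)$ are nonzero, so $v'$ is joined to every first-layer unit.

For $v\in V_2$, choose $U'$ with $\Gamma'(U')=\Gamma(\{v\})$. This set contains some $v'\in V_2'$, and (2.11) gives $\mathbf z_v\mathbf z_v^T\succeq\mathbf z'_{v'}\mathbf z_{v'}'^T$. So $\mathbf z'_{v'}$ is parallel to $\mathbf z_v$. By genericity and $p_1\ge2$, no two of the vectors $\mathbf z_v$, $v\in V_2$, are parallel. Hence $p_2'\ge p_2$.

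Finally, keep the layers above the first in both networks, and take unit $1$ as the output. The resulting networks have the same variance set $\{K_{11}(U)-1\}$ and satisfy the hypotheses of the lemma. Induction on $L$ completes the proof. □

By Part I and Lemma 2.7, the two networks have the same number of edges. Theorem 2.1(b) now settles the case $p=1$.

**Part III: Several outputs.** Choose a nonzero $\mathbf d\in\mathbb Q^p$ such that $\mathbf B_1'\mathbf d$ has no zero entry. In both networks $\mathbf d^T\mathbf x$ descends from all hidden units, and in the first its scalar network is generic. By the case $p=1$, these scalar networks are equivalent. Apply (1.3) and Lemma 2.5 with $\mathbf d^T\mathbf x$ in place of $x_1$. This shows that all $a_j$ and $\mathbf B$ agree. So does $\Sigma_x=\operatorname{Cov}(\mathbf x)-\mathbf B^T\operatorname{Cov}(\varphi(\mathbf h))\mathbf B$. □

We now return to the estimator of Section 1.1, for an arbitrary acyclic graph.

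**Theorem 2.8.** *In (1.2), suppose that $x_1$ descends from all hidden units and that its scalar network $\boldsymbol\theta$ is generic. Suppose that all weights, biases and entries of $\Sigma_x$ are bounded by $R$ in absolute value. There are $C,c_0>0$, depending only on $\boldsymbol\theta$ and $R$, with the following property. If $\delta\in(0,1)$ and*

$$
\varepsilon_n:=\sqrt{\log(2p/\delta)/n}\le c_0,
$$

*then with probability at least $1-\delta-2e^{-c_0\sqrt n}$:*

*(a) After renaming units, $\hat{\boldsymbol\theta}$ has the same graph as $\boldsymbol\theta$. All entries of $\hat{\boldsymbol\theta}-\boldsymbol\theta$, $\hat{\mathbf B}-\mathbf B$ and $\hat\Sigma_x-\Sigma_x$ are at most $C\varepsilon_n$ in absolute value.*

*(b) Suppose also that $\Omega_x=\Sigma_x^{-1}$ exists, that its columns have $\ell_1$-norm at most $\kappa$, and that $\lambda\ge C\kappa\varepsilon_n$. Then all entries of $\hat\Omega_x-\Omega_x$ are at most $2\kappa\lambda$ in absolute value. Thresholding at this level recovers the support of $\Omega_x$ if its nonzero entries exceed $4\kappa\lambda$ in absolute value.*

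*Proof of Theorem 2.8.* All constants below depend only on $\boldsymbol\theta$ and $R$.

**Part I: Bounding the empirical moments.** We use the inequality of Pinelis and Sakhanenko (1986). If $\zeta_1,\dots,\zeta_n$ are independent centered elements of a separable Hilbert space, with $\mathbb E\|\zeta_i\|^k\le k!K^k/2$ for all integers $k\ge2$, then

$$
P\Big(\Big\|\frac1n\sum_{i=1}^n\zeta_i\Big\|\ge u\Big)\le2\exp\Big[-\frac{nu^2}{2K^2+2Ku}\Big].
$$

The $x_j$ are sub-Gaussian uniformly in $j$ and $p$. So the inequality applies, after centering and with a common $K$, to $e^{\mathrm itx_1}$, $x_je^{\mathrm itx_1}$, $x_j$ and $x_jx_k$. By a union bound, with the stated probability all their sample means are within $C_1\varepsilon_n$ of their expectations, and $\|\hat\psi-\psi_{\boldsymbol\theta}\|\le n^{-1/4}$. We work on this event.

**Part II: Bounding the network error.** Let $\boldsymbol\theta$ have $m$ edges. The class $\Theta_m$ is parametrized by finitely many compact boxes. At a zero weight we delete the edge, along with any units left without a path to the output.

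The function $\boldsymbol\theta'\mapsto\|\psi_{\boldsymbol\theta'}-\psi_{\boldsymbol\theta}\|$ is continuous on these boxes. The characteristic functions are entire, so by Theorem 2.1(b) it vanishes only at the finitely many renamings of $\boldsymbol\theta$. By Lemma 2.5, near each renaming it is at least a constant times the distance to it. By compactness it is bounded away from zero elsewhere, and in particular on $\Theta_{m-1}$.

For small $c_0$, the network step therefore selects $k=m$. Since

$$
\|\psi_{\hat{\boldsymbol\theta}}-\psi_{\boldsymbol\theta}\|\le2\|\hat\psi-\psi_{\boldsymbol\theta}\|\le2C_1\varepsilon_n,
$$

the selected graph is correct, and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\le C_2\varepsilon_n$ after renaming.

**Part III: Bounding the remaining errors.** Both $\Lambda_{\boldsymbol\theta}$ and $\operatorname{Cov}_{\boldsymbol\theta}(\varphi(\mathbf h))$ are locally Lipschitz in $\boldsymbol\theta$. By Lemma 2.5, the least singular value of $\Lambda_{\hat{\boldsymbol\theta}}$ is thus bounded away from zero. Together with (1.3), this gives $\|\hat{\mathbf B}_{\cdot j}-\mathbf B_{\cdot j}\|_2\le C_3\varepsilon_n$ for every $j$. The bound on $\hat\Sigma_x$ follows, proving (a).

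For (b) we follow Cai et al. (2011). Column $j$ of $\Omega_x$ is feasible in the graph step, so the solution satisfies $\|\hat{\boldsymbol\omega}_j\|_1\le\kappa$. Hence $\|\Sigma_x\hat{\boldsymbol\omega}_j-\mathbf e_j\|_\infty\le2\lambda$. Multiplying by $\Omega_x$ gives the result. □

The dependence of the constants on the network cannot be polynomial in its size. Consider a chain of $N$ units with negative weights and zero biases. Deleting the top unit changes the output only if every $\xi_v$ is positive. The two output laws are thus within $2^{-N}$ in total variation, and distinguishing them requires $n\gtrsim2^N$.

## References

Anderson, T. W. and Ghurye, S. G. (1977). Identification of parameters by the distribution of a maximum random variable. *J. R. Stat. Soc. B*, 39(3):337–342.

Anonymous (n.d.). Untitled manuscript on penalized variational estimation of nonlinear Gaussian belief networks with sparse output precision.

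Aomoto, K. (1977). Analytic structure of Schläfli function. *Nagoya Math. J.*, 68:1–16.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 106:594–607.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40(4):1935–1967.

Deneufchâtel, M., Duchamp, G. H. E., Hoang Ngoc Minh, and Solomon, A. I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. https://arxiv.org/abs/1101.4497.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.*, 10(3):507–555.

Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. https://arxiv.org/abs/1711.07592.

Frey, B. J. and Hinton, G. E. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Comput.*, 11(1):193–213.

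Grillo, M. and Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. https://arxiv.org/abs/2605.03601.

Hinton, G. E. and Ghahramani, Z. (1997). Generative models for discovering sparse distributed representations. *Phil. Trans. R. Soc. B*, 352:1177–1190.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. https://arxiv.org/abs/2206.10044.

Koyama, T. (2013). Holonomic modules associated with multivariate normal probabilities of polyhedra. https://arxiv.org/abs/1311.6905.

Lee, S. and Gu, Y. (2025). Deep discrete encoders: identifiable deep generative models for rich data with discrete latent layers. https://arxiv.org/abs/2501.01414.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 30(1):143–148.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360.

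Restrepo, R., Marín, C., and Solano, J. (2015). Recovering a Gaussian distribution from its minimum. https://arxiv.org/abs/1508.02092.

Wu, P. (2026). Beyond ICA: identifiability by symmetry breaking. https://arxiv.org/abs/2607.23182.
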